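\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp degree thresholds for pattern preservation in polynomial quadratic regulator problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control problem is \emph{pattern preserving} if weak limits of finite-horizon minimizing controls are optimal on the infinite horizon. Della Rossa, Freddi and Alves Lima derived this property from dissipativity with a coercive storage function. We determine how far that hypothesis can be dispensed with for polynomial control-affine systems with unconstrained inputs and a positive definite quadratic cost. All feasible problems with given state dimension and degree bounds are pattern preserving if and only if the state is scalar, or the drift is at most cubic and the input matrix at most quadratic. The failure at degree four is robust: among fully actuated planar problems with quartic drift vanishing at the origin, a nonempty open set admits no infinite-horizon optimal control. We also give a quartic problem in dimension three that has optimal controls on all long horizons and on the infinite one, and for which neither the controls nor the values converge to the infinite-horizon ones. For feasible planar problems with constant input matrix, the values do converge.
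\end{abstract}

\section{Introduction}

An infinite-horizon optimal control problem is usually approached by solving it on $[0,T]$ and letting $T$ grow. For the linear-quadratic regulator, the convergence of the Riccati equation justifies this procedure~\cite[Chapter~6]{Liberzon}. For nonlinear systems, the justification was formalized in~\cite{DF} as the \emph{pattern-preserving property}, and was obtained there from $\Gamma$-convergence and equi-coercivity.

In~\cite[Theorem~3.3]{DFL}, Della Rossa, Freddi and Alves Lima showed that both ingredients follow, under mild structural assumptions, if the system is dissipative with respect to the running cost with a \emph{coercive} storage function. Their main application, \cite[Proposition~4.3]{DFL}, is the nonlinear quadratic regulator. For polynomial data they propose to search for the storage function by sum-of-squares programming.

The examples in~\cite{DFL} do not decide whether a regulator needs such a certificate at all. In their example without pattern preservation (Example~2.5) the cost is unbounded from below. Their example without equi-coercivity (Example~3.6) is time-varying, does not penalize the state, and is not offered as a counterexample to pattern preservation. When the dynamics are autonomous and the whole state is penalized, one could hope that a minimizer never profits from a large excursion.

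Related results also exclude large excursions by assumption. Sakamoto~\cite[Theorem~2.6]{Sakamoto} proves the existence of infinite-horizon optimal controls for stabilizable systems under growth conditions. For a quadratic cost and polynomial data, these allow a quadratic drift and an affine input matrix. Rodrigues~\cite[Theorem~2.13]{Rodrigues} proves convergence of finite-horizon solutions, assuming among other things that the sublevel sets of the cost are weakly compact. On the negative side, \cite{Sakamoto2} discusses possible nonexistence in a pendulum problem, where the issue is detectability. An example in which the finite-horizon values miss the infinite-horizon value, for a different class of costs, appears in~\cite{Khlopin}.

In this paper we settle the question, in terms of dimension and degrees, for polynomial systems with unconstrained inputs and a positive definite quadratic cost.
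\begin{itemize}
\item All feasible problems with given dimension and degree bounds are pattern preserving exactly when the state is scalar, or the drift has degree at most three and the input matrix has degree at most two (Theorem~\ref{thm:main}).
\item At degree four, the property fails on a nonempty open set of drifts vanishing at the origin, weights and initial states, already for fully actuated planar systems (Theorem~\ref{thm:open}). Thus no genericity assumption can replace the storage function.
\item The property can fail along exact minimizers. In a quartic problem in $\R^3$, the finite-horizon optimal controls initially push the state away from the origin, while the unique infinite-horizon optimal control pulls it back. The values differ by an arbitrarily large amount (Theorem~\ref{thm:gap}). For feasible problems with a constant input matrix, such a gap needs dimension at least three (Proposition~\ref{prop:plane}).
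\end{itemize}
The positive statement for low degrees is short: we write down a storage function, and then~\cite{DFL} applies. The substance lies in the negative statements, which to our knowledge are new. In each of them, minimizing trajectories make larger and larger excursions within a bounded time, and in the limit they pass through infinity at finite cost.

Section~\ref{sec:prelim} introduces the problems and two standard lemmas. Section~\ref{sec:main} states and proves the degree thresholds and their robustness. Section~\ref{sec:example} treats exact minimizers and the gap between the values, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\wto$ is weak convergence in $L^2$. Points of the plane are written $z=(x,y)$, or $z=x+iy$ when convenient. The degree of a polynomial map is the largest degree of its entries. The letters $c,C$ denote positive constants that may change from line to line.

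\section{Preliminaries: pattern-preserving regulator problems}\label{sec:prelim}

\subsection{The class of problems}

Let $a:\R^n\to\R^n$ and $b:\R^n\to\R^{n\times m}$ be polynomial, let $Q\succ0$, and let $\cU=L^2((0,\infty),\R^m)$. For $u\in\cU$, let $x^u$ be the maximal solution of
\begin{equation}\label{eq:sys}
x'=a(x)+b(x)u,\qquad x(0)=x_0 .
\end{equation}
If its interval of existence is bounded, then $x^u$ is unbounded~\cite[Section~I.5]{Hale}. For $T\in(0,\infty]$ put
\[
J_T(u)=\int_0^T\ell(x^u,u)\,dt,\qquad \ell(x,u)=x^\top Qx+|u|^2,\qquad V_T=\inf_{\cU}J_T .
\]
Here $J_T(u)=+\infty$ if $x^u$ is not defined on $[0,T]\cap[0,\infty)$. A general positive definite control weight reduces to this case by a linear change of input.

We call this family of problems a \emph{polynomial regulator}, and we call it \emph{feasible} if $V_\infty<\infty$. Since $V_T$ is nondecreasing in $T$, we can define
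\[
V_*:=\lim_{T\to\infty}V_T\le V_\infty .
\]
Given $T_k\to\infty$, a sequence $(u_k)$ in $\cU$ is \emph{minimizing} if $\liminf_kJ_{T_k}(u_k)=V_*$.

\begin{definition}[Pattern preservation]\label{def:pp}
A feasible regulator is \emph{pattern preserving} if, for every $T_k\to\infty$ and every minimizing sequence with $u_k\wto\bar u$, one has $J_\infty(\bar u)=V_\infty$.
\end{definition}

This is \cite[Definition~2.3]{DFL}, in the equivalent form given in \cite[Remark~2.4]{DFL}.

\begin{remark}\label{rem:exist}
A feasible pattern-preserving regulator has an infinite-horizon optimal control. Indeed, choose $u_k$ with $J_{T_k}(u_k)\to V_*$ and $u_k=0$ after $T_k$. This sequence is bounded in $\cU$, so it has a weakly convergent subsequence.
\end{remark}

\subsection{Limits of minimizing sequences}

The first lemma shows that escape in finite time is the only possible obstruction. It is the usual compactness argument, compare \cite[Proposition~2.2]{Sakamoto} and \cite[Lemma~3.7]{DFL}.

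\begin{lemma}\label{lem:limit}
Let $u_k\wto\bar u$, and let $[0,\tau)$ be the interval of existence of $\bar x=x^{\bar u}$.
\begin{enumerate}
\item For every $s<\tau$, $x^{u_k}\to\bar x$ uniformly on $[0,s]$, and $J_s(\bar u)\le\liminf_kJ_s(u_k)$.
\item If $(u_k)$ is minimizing, then $J_s(\bar u)\le V_*$ for all $s<\tau$. If moreover $\tau=\infty$, then $J_\infty(\bar u)=V_*=V_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $e_k(t)=\int_0^tb(\bar x)(u_k-\bar u)$ are equicontinuous on $[0,s]$ and tend to zero pointwise, hence uniformly. As long as $|x^{u_k}-\bar x|\le1$, we have
\[
|x^{u_k}(t)-\bar x(t)|\le|e_k(t)|+C\int_0^t(1+|u_k|)\,|x^{u_k}-\bar x| .
\]
Gronwall's inequality gives the uniform convergence, and weak lower semicontinuity of the $L^2$ norm gives the inequality in Item~1. Item~2 follows from $J_s\le J_{T_k}$ for large $k$, and from $V_*\le V_\infty$.
\end{proof}

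\begin{lemma}\label{lem:small}
If a sequence of arcs of the system has durations at least $1$ and costs tending to $0$, then these arcs tend to $0$ uniformly. Consequently, $J_\infty(u)<\infty$ implies $x^u(t)\to0$ as $t\to\infty$, and $a(0)=0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. An arc that crosses the shell $\delta\le|x|\le2\delta$ in time $t$, staying inside it, satisfies $\delta\le C(t+\int|u|^2)$. Its cost is therefore bounded below by a positive constant depending only on $\delta$ and the data. The given arcs eventually contain a point with $|x|<\delta$, so they eventually lie in $|x|<2\delta$. For the second claim, apply this to the tails of $x^u$. Then integrate~\eqref{eq:sys} over $[t,t+1]$ and let $t\to\infty$.
\end{proof}

\section{Degree of the dynamics and pattern-preserving property}\label{sec:main}

We can now state the main result.

\begin{thm}[Degree thresholds]\label{thm:main}
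Let $n\ge1$ and $d_a,d_b\ge0$ be integers. The following are equivalent:
\begin{enumerate}
\item every feasible polynomial regulator in $\R^n$ with $\deg a\le d_a$ and $\deg b\le d_b$, with any number of inputs, is pattern preserving;
\item either $n=1$, or $d_a\le3$ and $d_b\le2$.
\end{enumerate}
\end{thm}

To state the robustness of the failure, let $\cD$ be the set of triples $(a,Q,z_0)$ in which $a:\R^2\to\R^2$ is polynomial with $\deg a\le4$ and $a(0)=0$, $Q\succ0$, and $z_0\in\R^2$. We give $\cD$ the topology of the coefficients. Each triple defines the fully actuated regulator
\[
z'=a(z)+u,\qquad z(0)=z_0 .
\]
It is feasible, since the path $z_0e^{-t}$ has finite cost. By Lemma~\ref{lem:small}, the condition $a(0)=0$ is also necessary for feasibility.

\begin{thm}[Robust failure at degree four]\label{thm:open}
Let $h(x,y)=(x^4-y^4,\;3x^3y)$. For every sufficiently large $\rho$, the triple
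\[
\big(h,\ \diag(1,\rho^4),\ (\rho,0)\big)
\]
has a neighborhood in $\cD$ in which no regulator admits an infinite-horizon optimal control. In particular, none of these regulators is pattern preserving.
\end{thm}

\begin{remark}[Discussion of the hypotheses in~\cite{DFL}]
A polynomial regulator satisfies all the assumptions of \cite[Theorem~3.3]{DFL}, with the possible exception of the coercivity of the storage function. By Proposition~\ref{prop:storage} below, it always has a positive definite, radially increasing storage function, even for the smaller supply rate $\ell/2$. Hence coercivity cannot be weakened to positive definiteness, even if dissipativity is strengthened to strict dissipativity. The systems in Theorem~\ref{thm:open} are globally exponentially stabilizable, so the growth conditions in \cite[Theorem~2.6]{Sakamoto} cannot be dropped either.
\end{remark}

The next three subsections treat the positive cases, cubic input matrices, and quartic drifts.

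\subsection{Low degree or scalar state}

\begin{prop}\label{prop:storage}
Let $d=\max\{3,\deg a,1+\deg b\}$. For small $\varepsilon>0$, the function
\[
S(x)=\varepsilon\int_0^{|x|}\frac{r^3}{1+r^{d+1}}\,dr
\]
satisfies $\nabla S\cdot(a+bu)\le\ell/2$ for all $x,u$. It is coercive if $d=3$ and bounded if $d>3$. If $d=3$ and the regulator is feasible, then it is pattern preserving.
\end{prop}

\begin{proof}
With $r=|x|$, we have $|a|\le C(1+r^d)$ and $|b|\le C(1+r^{d-1})$. Hence $|\nabla S||a|\le2C\varepsilon r^2$ and $|\nabla S||b|\le2C\varepsilon r$, which gives the inequality. The integrand behaves like $r^{2-d}$ at infinity, which gives the second claim.

The last claim is now a case of \cite[Proposition~4.3]{DFL}. Directly, in the situation of Item~2 of Lemma~\ref{lem:limit} we have $S(\bar x(s))\le S(x_0)+V_*$ for all $s<\tau$. So $\bar x$ is bounded and $\tau=\infty$.
\end{proof}

\begin{prop}\label{prop:scalar}
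If $n=1$ and the regulator is feasible, then the weak limit of a minimizing sequence generates a global solution. Hence the regulator is pattern preserving.
\end{prop}

\begin{proof}
Let $u_k\wto\bar u$ be minimizing. Passing to a subsequence, assume that $J_{T_k}(u_k)\to V_*$. Suppose that $\tau<\infty$ and, by symmetry, that $\bar x$ is unbounded from above. Put $L=|x_0|+1$, and choose a nondegenerate compact interval $I\subset(0,\tau)$ on which $\bar x>L$.

For large $k$, the interval $I$ lies in a connected component of $\{t\le T_k:x^{u_k}(t)>L\}$. This component has length at most $\Lambda=(V_*+1)/(QL^2)$, so it ends before $T_k$, and $x^{u_k}=L$ at both of its endpoints. We remove it and join the two remaining arcs, obtaining
\[
V_{T_k-\Lambda}\le J_{T_k}(u_k)-QL^2|I| .
\]
Letting $k\to\infty$ gives $V_*<V_*$, a contradiction.
\end{proof}

\subsection{Cubic input matrices}

The next example is built on a classical fact: on a cone of total angle larger than $2\pi$, many shortest paths pass through the vertex (see, e.g., \cite{BBI}). We place the vertex at infinity. Identify states and controls with complex numbers, and consider
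\begin{equation}\label{eq:cubic}
z'=-(1-z)\Big(\operatorname{Re}\omega+\tfrac i2\operatorname{Im}\omega\Big),\qquad\omega=z(1-z)u,\qquad\ell=|z|^2+|u|^2 .
\end{equation}
This is a planar regulator with $a=0$ and $\deg b=3$. The matrix $b(z)$ is invertible for $z\ne0,1$.

\begin{prop}\label{prop:cubic}
For every $z_0$ with $\operatorname{Re}z_0>1$, problem~\eqref{eq:cubic} has the value $V_\infty=2+2/|1-z_0|$, and this value is not attained.
\end{prop}

\begin{proof}
Along a trajectory, $1-z$ solves a linear homogeneous equation, so it never vanishes. Write $1-z=e^{i\theta}/\varrho$, with $\varrho>0$, $\theta$ continuous and $\theta(0)\in(\pi/2,3\pi/2)$. Then $\varrho'=-\varrho\operatorname{Re}\omega$ and $\theta'=\frac12\operatorname{Im}\omega$. The curve $Z=\varrho e^{2i\theta}$ therefore satisfies $|Z'|=\varrho|\omega|=|z||u|$. So $\ell\ge2|Z'|$, with equality exactly when $|u|=|z|$.

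Suppose that the cost is finite. Then $z\to0$, so $\varrho\to1$ and $\theta$ tends to a multiple of $2\pi$. Hence $|\theta(t_1)-\theta(0)|=\pi/2$ at some time $t_1$, and the points $Z(0)$ and $Z(t_1)$ lie on opposite rays. Since $Z$ avoids the origin, its length on $[0,t_1]$ is strictly larger than $\varrho(0)+\varrho(t_1)$. Its remaining length is at least $|1-\varrho(t_1)|$. Thus $J_\infty(u)>2(\varrho(0)+1)$.

Conversely, fix a small $\varepsilon>0$. Decrease $\varrho$ to $\varepsilon$ at constant $\theta$, turn $\theta$ to $0$ at constant $\varrho$, and then increase $\varrho$ towards $1$. This path avoids $z=0$ and $z=1$, so it can be followed with $|u|=|z|$. On the last piece $\varrho'=(1/\varrho-1)^2$, so the motion is defined for all $t\ge0$. Its cost is twice the length of $Z$, which is at most $2(\varrho(0)+1+3\pi\varepsilon)$.
\end{proof}

\subsection{Quartic drifts}

In polar coordinates $(r,\theta)$, the equation $z'=h(z)$ reads
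\[
r'=r^4f(\theta),\qquad\theta'=r^3\varphi(\theta),
\]
where
\[
f=\cos\theta\,(\cos^4\theta+3\cos^2\theta\sin^2\theta-\sin^4\theta),\qquad
\varphi=\nu\sin\theta,\qquad\nu=2\cos^4\theta+\sin^4\theta\in[\tfrac23,2].
\]
The function $(2x^4+y^4)y^{-4/3}$ is a first integral in the upper half-plane. The orbits there are therefore the curves
\[
r=\mathrm{const}\cdot\gamma(\theta),\qquad\gamma(\theta)=\nu^{-3/8}\sqrt{\sin\theta}=\gamma(\pi-\theta).
\]
They move outwards near the positive $x$-axis, turn, and come back near the negative one.

Let $0<\alpha\le\pi/4$, and consider the \emph{free arc} of $h$ from the point with polar coordinates $(r_1,\alpha)$ to the point $(r_1,\pi-\alpha)$. Along it, $r=r_1\gamma(\theta)/\gamma(\alpha)$ and $dt=d\theta/(r^3\varphi)$. Since $\gamma\varphi$ is comparable to $\sin^{3/2}\theta$, we obtain
\begin{equation}\label{eq:free}
\int r^2\,dt\le\frac C{r_1},\qquad\frac{c\sqrt\alpha}{r_1}\le\int y^2\,dt\le\frac{C\sqrt\alpha}{r_1},
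\end{equation}
with absolute constants.

\begin{lemma}\label{lem:three}
For every sufficiently large $\rho$, we have $V_\infty<3$ in a neighborhood of the triple in Theorem~\ref{thm:open}.
\end{lemma}

\begin{proof}
For the triple itself, take the free arc with $r_1=\rho$. Join it to the points $(\pm\rho,0)$ by segments traversed at unit speed. By~\eqref{eq:free}, the cost of going from $(\rho,0)$ to $(-\rho,0)$ in this way is at most $C/\rho+o(1)$ as $\alpha\to0$. Continue along the negative axis with $u=0$ until $x=-1$, and with $u=(-x,0)$ afterwards. Each of these two pieces costs at most $1$. For large $\rho$ we obtain a bounded path $z\in H^1(0,\infty)$ with cost less than $3$.

For a nearby triple $(a,Q,z_0)$, use the path $\tilde z=z+(z_0-z(0))e^{-t}$. Its cost $\int_0^\infty\tilde z^\top Q\tilde z+|\tilde z'-a(\tilde z)|^2\,dt$ depends continuously on the triple, because $a(0)=0$.
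\end{proof}

We also need optimality conditions. For a triple in $\cD$, an optimal trajectory minimizes $\int z^\top Qz+|z'-a(z)|^2$ under compactly supported variations. It is therefore smooth and satisfies the Euler--Lagrange equation, which is the first of the relations
\begin{equation}\label{eq:EL}
u'=Qz-Da(z)^\top u,\qquad u\cdot(2a(z)+u)=z^\top Qz .
\end{equation}
For the second, differentiation shows that the difference of its two sides is constant. The constant is zero, because $(z,u)\to0$ along some sequence of times. From~\eqref{eq:EL} we get
\begin{equation}\label{eq:virial}
(u\cdot z)'=-\tfrac12z^\top Qz+\tfrac52|u|^2+u\cdot\big(4a(z)-Da(z)z\big).
\end{equation}
This is the virial-type identity associated with dilations. The quartic part of $a$ does not contribute to its last term.

The idea of the proof is to compare two estimates for $u\cdot z$ across the turn. By~\eqref{eq:virial} and~\eqref{eq:free}, it drops by an amount proportional to $\sqrt\alpha$. The dynamics near the axis force it to be of order $\alpha$ at both ends of the turn.

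\begin{proof}[Proof of Theorem~\ref{thm:open}]
Suppose that the claim fails for a sequence $\rho=\rho_k\to\infty$, and put $K=\rho^4$. By Lemma~\ref{lem:three}, we can choose triples $(a,Q,z_0)$ within distance $1/k$ of $(h,\diag(1,K),(\rho,0))$ that have an optimal pair $(z,u)$ of cost less than $3$. We omit the index $k$ and write $r=|z|$.

Fix a small $\alpha>0$, to be chosen at the end. The constants $c$, $C$, and those implicit in $O(\cdot)$, are independent of $k$ and $\alpha$, whereas $C_\alpha$ may depend on $\alpha$. The symbol $o(1)$ refers to $k\to\infty$ with $\alpha$ fixed, uniformly in time. All estimates hold for $k$ large, depending on $\alpha$.

\medskip\noindent\emph{Step 1: The control is negligible far from the origin.} We claim that
\begin{equation}\label{eq:ubound}
|u(t)|\le Cr(t)^2\qquad\text{whenever }r(t)\ge\rho/2 .
\end{equation}
Choose $M$, independent of $k$, with $|a(\xi)|\le M|\xi|^4$ and $|Da(\xi)|\le M|\xi|^3$ for $|\xi|\ge1$. Put $r=r(t)$ and $I=[t,t+r^{-3}/(64M)]$. As long as $z$ stays within distance $r/2$ of $z(t)$ during $I$, its displacement is at most $r/4+\sqrt{3|I|}<r/2$. So it stays there throughout $I$.

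At some point of $I$ we have $|u|^2\le3/|I|$. Gronwall's inequality, applied on $I$ to the first equation in~\eqref{eq:EL}, gives $|u(t)|\le C(r^{3/2}+Kr^{-2})$. Since $K\le16r^4$, this proves~\eqref{eq:ubound}.

\medskip\noindent\emph{Step 2: The trajectory goes out, turns and comes back.} By~\eqref{eq:ubound}, in the region $r\ge\rho/2$ we have
\[
r'=r^4(f(\theta)+o(1)),\qquad\theta'=r^3(\varphi(\theta)+o(1)).
\]
We take $\alpha$ so small that $f\ge1/2$ on $[-\alpha,\alpha]$ and $\gamma\ge\gamma(\alpha)$ on $[\alpha,\pi-\alpha]$.

Initially $\theta=o(1)$ and $r=\rho+o(1)$. While $|\theta|\le\alpha$ we have $r'\ge r^4/4$. Since the trajectory is global, there is a first time $t_1$ with $|\theta(t_1)|=\alpha$, and $r_1:=r(t_1)\ge r(0)$. The reflection $y\mapsto-y$ preserves the unperturbed triple, so we may assume that $\theta(t_1)=\alpha$.

For $\theta\in[\alpha,\pi-\alpha]$, the angle increases and $d\log r/d\theta=f/\varphi+o(1)$. Hence $r=(1+o(1))r_1\gamma(\theta)/\gamma(\alpha)$, which exceeds $\rho/2$. The angle therefore reaches $\pi-\alpha$ at some time $t_2$, and $r(t_2)=(1+o(1))r_1$. Comparing with the free arc and using~\eqref{eq:free}, we find
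\begin{equation}\label{eq:turn}
t_2-t_1\le C_\alpha r_1^{-3},\qquad\max_{[t_1,t_2]}r\le C_\alpha r_1,\qquad\int_{t_1}^{t_2}y^2\,dt\ge\frac{c\sqrt\alpha}{r_1}.
\end{equation}
Finally, $\varphi(\pi-\alpha)>0>\varphi(\pi+\alpha)$, and $f\le-1/2$ between these angles. So after $t_2$ the trajectory stays in the cone $|\theta-\pi|\le\alpha$, with $r$ decreasing, until a time $t_3$ at which $r=\rho/2$.

\medskip\noindent\emph{Step 3: Bounds at both ends of the turn.} Put $p=r^2u/K$. By~\eqref{eq:ubound}, $|p(0)|\le C$ and $|p(t_3)|\le C$. On $[0,t_1]$ we have $|\theta|\le\alpha$, and therefore
\begin{gather*}
2a_1+u_1\ge r^4,\qquad 2a_2+u_2=O(\alpha)r^4,\qquad r'=(1+O(\alpha^2))r^4,\\
\partial_ya_1=O(\alpha^2)r^3,\qquad\partial_ya_2=(3+O(\alpha^2))r^3,\\
z^\top Qz=O(\alpha^2)Kr^2,\qquad(Qz)_2=O(\alpha)Kr .
\end{gather*}
The second relation in~\eqref{eq:EL} then gives
\begin{equation}\label{eq:p1}
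|p_1|\le C\alpha|p_2|+C\alpha^2 .
\end{equation}
The first relation, together with~\eqref{eq:p1}, gives
\[
p_2'=\Big(\frac{2r'}r-\partial_ya_2\Big)p_2-(\partial_ya_1)\,p_1+\frac{r^2}K(Qz)_2
=r^3\Big[\big(-1+O(\alpha^2)\big)p_2+O(\alpha)\Big].
\]
For small $\alpha$, it follows that $|p_2|$ decreases whenever it exceeds $C\alpha$. Hence $|p_2(t_1)|\le C$ and, by~\eqref{eq:p1}, $|p_1(t_1)|\le C\alpha$.

The same bounds hold at $t_2$. Indeed, the pair $\tilde z(s)=-z(t_3-s)$, $\tilde u(s)=u(t_3-s)$ satisfies the state equation and~\eqref{eq:EL} for the drift $\tilde a(\xi)=a(-\xi)$. Since $h$ is even, we also have $\tilde a\to h$. On $[0,t_3-t_2]$ the path $\tilde z$ lies in the region $|\theta|\le\alpha$, $r\ge\rho/2$, and it starts with $|p|\le C$. So the argument above applies to it.

Since $u\cdot z=Kr^{-2}(p_1x+p_2y)$, and $|y|\le\alpha r$ at both times, we conclude that
\begin{equation}\label{eq:ends}
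|(u\cdot z)(t_1)|+|(u\cdot z)(t_2)|\le C\alpha K/r_1 .
\end{equation}

\medskip\noindent\emph{Step 4: The contradiction.} We have $|u(t_1)|\le CKr_1^{-2}$. By~\eqref{eq:EL}, \eqref{eq:turn} and Gronwall's inequality, $|u|\le C_\alpha Kr_1^{-2}$ on $[t_1,t_2]$. Moreover $|4a-Da\,z|\le Cr^3$ there. The integrals over $[t_1,t_2]$ of the last two terms in~\eqref{eq:virial} are thus bounded in absolute value by
\[
C_\alpha\big(K^2r_1^{-7}+Kr_1^{-2}\big)=o(1)\,K/r_1 ,
\]
because $r_1\ge\rho/2$ and $K=\rho^4$. Also $z^\top Qz\ge Ky^2/2$. Integrating~\eqref{eq:virial} and using~\eqref{eq:turn}, we get
\[
(u\cdot z)(t_1)-(u\cdot z)(t_2)\ge\big(c\sqrt\alpha-o(1)\big)K/r_1 .
\]
Together with~\eqref{eq:ends}, this yields $c\sqrt\alpha\le C\alpha$, which is false for small $\alpha$. The last assertion of the theorem follows from Remark~\ref{rem:exist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
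Item~2 implies Item~1 by Propositions~\ref{prop:storage} and~\ref{prop:scalar}. Suppose that Item~2 fails, so that $n\ge2$. If $d_a\ge4$, take a regulator from Theorem~\ref{thm:open}, whose input matrix is constant. If $d_b\ge3$, take one from Proposition~\ref{prop:cubic}, whose drift is zero. Append $n-2$ coordinates with zero dynamics, zero initial values and unit weights. The result is a feasible regulator without an infinite-horizon optimal control. By Remark~\ref{rem:exist}, it is not pattern preserving.
\end{proof}

\section{Example: optimal controls with the wrong limit}\label{sec:example}

In the examples above, the infinite-horizon problem has no solution. In applications, one more often knows that a solution exists and wants to read its structure from exact finite-horizon minimizers. We now show that this can also fail at degree four.

\subsection{A regulator in dimension three}

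Consider the system
\begin{equation}\label{eq:gap}
\begin{cases}
x'=(x^2-y^2)\,q+u_1,\\
y'=2xy\,q+u_2,\\
w'=y^2,
\end{cases}
\qquad q=x^2+\tfrac32y^2,\qquad\ell=x^2+y^2+w^2+|u|^2,
\end{equation}
with initial state $(x_0,0,0)$, where $x_0\ge2$. With $z=x+iy$, the first two equations read $z'=z^2q+u$. Define
\[
g(r)=2\big(r\sqrt{1+r^6}-r^4\big),\qquad G(r)=\int_0^rg,\qquad G_\infty=\int_0^\infty g .
\]
We have $g^2/4+r^4g=r^2$, and so $0<g<\min\{2r,r^{-2}\}$ for $r>0$. Hence
\begin{equation}\label{eq:G}
G(r)\le r^2,\qquad G_\infty<2,\qquad G_\infty-G(r)\le1/r .
\end{equation}
We also put
\[
v=2G_\infty-G(x_0)<4,\qquad\tau=\tfrac13\arsinh(x_0^{-3}).
\]

\begin{thm}\label{thm:gap}
For every $x_0\ge2$, problem~\eqref{eq:gap} has the following properties.
\begin{enumerate}
\item The infinite-horizon optimal control exists and is unique. It is given by
\[
u_\infty=\big(-x^4-x\sqrt{1+x^6},\,0\big),\qquad x(t)=\sinh^{-1/3}\!\big(3(\tau+t)\big),
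\]
and $V_\infty=G(x_0)+\frac45x_0^5>25$.
\item For every sufficiently large $T$, a finite-horizon optimal control exists. Moreover, $V_*=v<4$.
\item As $T\to\infty$, any choice of finite-horizon optimal controls converges strongly in $L^2(0,s)$, for every $s<\tau$, to
\[
\bar u=\big(-\bar x^4+\bar x\sqrt{1+\bar x^6},\,0\big),\qquad\bar x(t)=\sinh^{-1/3}\!\big(3(\tau-t)\big).
\]
\end{enumerate}
In particular, the first component of $\bar u$ is positive on $(0,\tau)$, while that of $u_\infty$ is negative.
\end{thm}

We first prove an upper and a lower estimate for the finite-horizon cost. Both are measured against $v$, which is the cost of leaving along the positive $x$-axis and returning from infinity along the negative one.

\begin{lemma}\label{lem:upper}
There is $c>0$ such that $V_T\le v-c/T$ for all sufficiently large $T$.
\end{lemma}

\begin{proof}
In the variable $\zeta=-1/z=\xi+i\eta$, the planar equation is $\zeta'=q+\zeta^2u$. Here $q=\mu/|\zeta|^4$, with $\mu=\xi^2+\frac32\eta^2$. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(-1/x_0,1)$ and equal to $1$ near $0$. For small $\delta>0$, follow the curve $\eta=\delta\chi(\xi)$, $\xi\ge-1/x_0$, with the speed
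\[
\xi'=\lambda q,\qquad\lambda=\sqrt{1+\xi^6}.
\]
The curve avoids $\zeta=0$, and $\xi'\le C\xi$ for $\xi\ge1$. So the motion is defined for all $t\ge0$. Its control is $u=z^2q\,(\lambda-1+i\lambda\eta_\xi)$, and
\[
\int_0^\infty|z|^2+|u|^2\,dt=\int_{-1/x_0}^\infty\Big[\frac1\lambda-\frac{\eta^2}{2\mu\lambda}+\frac{\mu}{|\zeta|^8}\Big(\frac{(\lambda-1)^2}\lambda+\lambda\eta_\xi^2\Big)\Big]d\xi .
\]
Now $\mu/|\zeta|^8\le\xi^{-6}$, and $\eta_\xi$ vanishes near $\xi=0$. Also
\[
\frac1\lambda+\frac{(\lambda-1)^2}{\xi^6\lambda}=\frac{2(\lambda-1)}{\xi^6}=\frac{g(1/|\xi|)}{\xi^2},
\]
and the integral of this function over $(-1/x_0,\infty)$ is $v$. Therefore
\[
\int_0^\infty|z|^2+|u|^2\,dt\le v-\frac I2+C\delta^2,\qquad I:=\int\frac{\eta^2}{\mu\lambda}\,d\xi=\int_0^\infty y^2\,dt .
\]
The integrand of $I$ is at most $\delta^2/(\xi^2+\delta^2)$ everywhere, and at least $1/4$ for $|\xi|\le\delta$. So $\delta/2\le I\le\pi\delta$. Since $0\le w\le I$, we obtain
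\[
V_T\le v-\delta/4+(C+\pi^2T)\delta^2 .
\]
It remains to take $\delta=1/(8(C+\pi^2T))$.
\end{proof}

\begin{lemma}\label{lem:lower}
Put $r=|z|$. Along every trajectory of~\eqref{eq:gap},
\begin{equation}\label{eq:calib}
|(G(r))'|\le r^2+|u|^2\qquad\text{a.e.}
\end{equation}
Let $\varepsilon_0=G(1)/4$, let $T$ be sufficiently large, and let $J_T(u)\le V_T+\varepsilon_0$. If $R=\max_{[0,T]}r$ is attained at $t_R$, then
\begin{equation}\label{eq:lower}
\int_s^T\ell\,dt\ge2G(R)-G(r(s))-2e^{-T/2}\qquad\text{for all }s\in[0,t_R].
\end{equation}
\end{lemma}

\begin{proof}
The radial component of $z^2q$ is $rxq=\frac12r^4\cos\theta\,(3-\cos^2\theta)$, whose absolute value is at most $r^4$. Hence
\[
|(G(r))'|\le g\,(r^4+|u|)\le gr^4+g^2/4+|u|^2=r^2+|u|^2 .
\]

Take $T\ge4$ so large that $V_T-V_{T/2}\le\varepsilon_0$. Then the cost of $u$ on $[T/2,T]$ is at most $2\varepsilon_0$. In particular, $G(r)\le r^2\le\varepsilon_0$ somewhere in that interval. By~\eqref{eq:calib}, $G(r)\le3\varepsilon_0<G(1)$ on all of it. Since $R\ge x_0>1$, it follows that $t_R<T/2$.

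Put $E(t)=2G(R)-G(r(s))-\int_s^t\ell$. For $t\ge t_R$, we apply~\eqref{eq:calib} on $[s,t_R]$ and on $[t_R,t]$, and obtain
\[
E(t)\le G(r(t))\le r(t)^2\le-E'(t)\qquad\text{a.e.}
\]
Since $E(t_R)\le G(R)<2$, this gives $E(T)\le2e^{-T/2}$, which is~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Step 1: The infinite horizon.} The function $w$ is nondecreasing and starts at $0$. A finite cost therefore forces $w\equiv0$, and then $y\equiv0$ and $u_2=0$. What remains is the scalar equation $x'=x^4+u_1$. Let
\[
W(x)=2\int_0^x\big(\sigma^4+\sigma\sqrt{1+\sigma^6}\big)\,d\sigma .
\]
Then $x^2+u_1^2=(u_1+W'(x)/2)^2-W'(x)\,x'$. By Lemma~\ref{lem:small}, every control of finite cost satisfies
\[
J_\infty(u)=W(x_0)+\int_0^\infty\big(u_1+W'(x)/2\big)^2dt .
\]
The feedback $u_1=-W'(x)/2$ gives $x'=-x\sqrt{1+x^6}$. Its solution is the function in Item~1, and it has finite cost. Since $W(x_0)=G(x_0)+\frac45x_0^5$, Item~1 follows.

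\medskip\noindent\emph{Step 2: Existence on long horizons.} Fix a large $T$, and let $c$ be as in Lemma~\ref{lem:upper}. A minimizing sequence for $J_T$ eventually satisfies $J_T\le V_T+\varepsilon_0$ and $J_T\le v-c/(2T)$. By~\eqref{eq:lower} with $s=0$, and by~\eqref{eq:G},
\[
v-\frac2R-2e^{-T/2}\le v-\frac c{2T}.
\]
For large $T$ this gives $R\le8T/c$. Also $0\le w\le\int_0^Ty^2\,dt\le4$. So the states are uniformly bounded on $[0,T]$. The controls, extended by zero, have a weakly convergent subsequence. By Item~1 of Lemma~\ref{lem:limit}, its limit generates a solution on $[0,T]$ and is optimal.

\medskip\noindent\emph{Step 3: The limit of the values.} Let $T_k\to\infty$, and let $u_k$ be optimal controls extended by zero. We use the index $k$ for the corresponding trajectories. Pass to a subsequence with $u_k\wto\tilde u$, and let $(\tilde x,\tilde y,\tilde w)$ be the solution for $\tilde u$, defined on $[0,\tilde\tau)$.

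Since $V_*\le v<V_\infty$, Lemma~\ref{lem:limit} gives $\tilde\tau<\infty$. From $w_k(t)^2(T_k-t)\le4$ we get $\tilde w\equiv0$. Hence $\tilde y\equiv0$ and $\tilde u_2=0$ on $(0,\tilde\tau)$. It follows that $\tilde x$ is unbounded, and so $R_k\to\infty$. Now~\eqref{eq:lower} with $s=0$ gives $V_*\ge v$, which completes Item~2.

\medskip\noindent\emph{Step 4: The limit of the controls.} Fix $s<\tilde\tau$. The states are uniformly bounded on $[0,s]$, so $t_{R_k}>s$ for large $k$. We subtract~\eqref{eq:lower} from $J_{T_k}(u_k)\to v$, and then use~\eqref{eq:calib} and Lemma~\ref{lem:limit}. This gives
\[
\limsup_kJ_s(u_k)\le G(|\tilde x(s)|)-G(x_0)\le J_s(\tilde u)\le\liminf_kJ_s(u_k).
\]
So equality holds throughout, for every $s<\tilde\tau$. Since the states converge uniformly on $[0,s]$, the norms of $u_k$ in $L^2(0,s)$ converge to that of $\tilde u$. Thus $u_k\to\tilde u$ strongly in $L^2(0,s)$.

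The equality also shows that $|\tilde x|$ is nondecreasing, so $\tilde x\ge x_0$. Differentiating it gives
\[
g(\tilde x)(\tilde x^4+\tilde u_1)=\tilde x^2+\tilde u_1^2,\qquad\text{that is,}\qquad\big(\tilde u_1-g(\tilde x)/2\big)^2=0 .
\]
Hence $\tilde x'=\tilde x\sqrt{1+\tilde x^6}$. Therefore $\tilde\tau=\tau$, $\tilde x=\bar x$, and $\tilde u=\bar u$ on $(0,\tau)$. The limit does not depend on the subsequence, which proves Item~3.
\end{proof}

By~\eqref{eq:G}, the gap satisfies $V_\infty-V_*\ge\frac45x_0^5-2/x_0$, so it can be arbitrarily large.

\subsection{Planar regulators with constant input matrix}

For constant input matrices, the dimension in Theorem~\ref{thm:gap} cannot be lowered. The scalar case is covered by Proposition~\ref{prop:scalar} and Lemma~\ref{lem:limit}, and the planar case by the next statement.

\begin{prop}\label{prop:plane}
Every feasible polynomial regulator with $n=2$ and constant $b$ satisfies $V_*=V_\infty$.
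\end{prop}

\begin{proof}
Take $T_k=k^2$ and controls $u_k$ with $J_{T_k}(u_k)\to V_*$, and let $z_k$ be their trajectories. Along a subsequence, we may assume that $u_k\wto\bar u$. By Lemma~\ref{lem:limit}, we may also assume that the solution for $\bar u$ escapes in finite time. Feasibility then implies $b\ne0$.

Some interval $[s_k-k,s_k]\subset[k,k^2]$ carries a cost $O(1/k)$. By Lemma~\ref{lem:small}, $z_k\to0$ uniformly on these intervals, and $a(0)=0$. If $b$ has rank two, we continue $z_k$ after $s_k$ by the path $z_k(s_k)e^{-(t-s_k)}$. This costs $O(|z_k(s_k)|^2)$, so $V_\infty\le V_*$.

Suppose now that $b$ has rank one. In suitable linear coordinates, the system is
\[
x'=a_1(x,y)+\beta\cdot u,\qquad y'=a_2(x,y),\qquad\beta\ne0 .
\]
We use the following way of joining a point $(x,y)$ to a given trajectory $(x^*,y^*)$. For each $s\in[s_-,s_+]$, move the first coordinate at constant speed from $x$ to $x^*(s)$ in a fixed time $\varepsilon$. Let $Y(s)$ be the final value of the second coordinate. If $Y-y^*$ has opposite signs at $s_-$ and $s_+$, then by continuity one of these moves ends on the given trajectory.

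Because of the escape, for large $k$ there is a last time $t_k<s_k$ with $|z_k(t_k)|=1$, and $s_k-t_k>k$. The arcs $z_k(t_k+\cdot)$ lie in the unit disk on $[0,s_k-t_k]$. Along a subsequence, they converge locally uniformly to a trajectory $\hat z=(\hat x,\hat y)$ on $[0,\infty)$, and their controls converge weakly on bounded intervals. By lower semicontinuity, for every $s\ge0$,
\begin{equation}\label{eq:tail}
(\text{cost of $\hat z$ on $[s,\infty)$})\le\liminf_k\,(\text{cost of $z_k$ on $[t_k+s,s_k]$}).
\end{equation}
In particular $\hat z(t)\to0$ as $t\to\infty$, while $|\hat z(0)|=1$.

\medskip\noindent\emph{Case 1: $\hat y$ is not constant.} Choose $\sigma>0$ with $\kappa:=|a_2(\hat z(\sigma))|>0$, and let $M$ bound $|a_2|$ near $\hat z(\sigma)$. We join $z_k(t_k+\sigma)$ to $\hat z$, taking $s_\pm=\sigma\pm\delta$ and $\varepsilon=\kappa\delta/(2M)$. During a move, $y$ changes by at most $\kappa\delta/2$. On the other hand, $\hat y(s_\pm)-\hat y(\sigma)$ have opposite signs and absolute values $\kappa\delta+o(\delta)$. So the sign condition holds for small $\delta$ and large $k$.

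As $k\to\infty$, the cost of the move is at most $C\big(\delta+\int_{s_-}^{s_+}|\hat x'|^2\big)+o(1)$. We follow $z_k$, then the move, and then $\hat z$. Letting $k\to\infty$ and then $\delta\to0$, and using~\eqref{eq:tail}, we get $V_\infty\le V_*$.

\medskip\noindent\emph{Case 2: $\hat y$ is constant.} Then $\hat y\equiv0$ and $\hat x$ is not constant. The polynomial $a_2(\cdot,0)$ vanishes on an interval, so $a_2=y\,\tilde a_2$ with $\tilde a_2$ polynomial. The sign of $y$ is therefore conserved. If $y(0)=0$ the problem is scalar, and Proposition~\ref{prop:scalar} excludes the escape. So assume, by symmetry, that $y(0)>0$.

Let $z^*$ be a trajectory of finite cost from the initial state. Then $y^*>0$ and $z^*(t)\to0$. Fix a large $s_-$, and join $z_k(s_k)$ to $z^*$ with $\varepsilon=1$. For large $k$ the moves stay near the origin, and they multiply $y$ by a factor in $[1/C,C]$. Thus $Y(s_-)<y^*(s_-)$ for large $k$. For each such $k$, we have $Y(s_+)>y^*(s_+)$ when $s_+$ is large enough.

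Since $a(0)=0$, the move costs at most $C\big(|z_k(s_k)|^2+\sup_{s\ge s_-}|z^*(s)|^2\big)$. We follow $z_k$, then the move, and then $z^*$. Letting $k\to\infty$ and then $s_-\to\infty$, we again get $V_\infty\le V_*$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For feasible polynomial regulators with a positive definite quadratic cost, the dissipativity hypothesis of~\cite{DFL} holds automatically up to cubic drifts and quadratic input matrices. In every state dimension larger than one, raising either degree by one admits problems that are not pattern preserving. For fully actuated planar systems with quartic drift, these problems contain an open set of feasible data. In dimension three, even exact finite-horizon minimizers can suggest the wrong sign for the infinite-horizon optimal control.

Some questions remain. Our counterexamples use two inputs, and we have not determined the thresholds for single-input systems. For cubic input matrices, we proved robustness with respect to the initial state only. Finally, we do not know whether a feasible planar regulator with a nonconstant input matrix can have $V_*<V_\infty$.

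\end{document}
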